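# MARGIN IS ENOUGH: LEARNING SPARSE CAPPED INDICES WITH NEARLY OPTIMAL MISTAKES, MEMORY AND RETRIEVAL COST

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A category index classifies an instance by letting each active feature vote for a few categories. We show that an ordinary Euclidean margin suffices for learning a sparse index online. Consider any sequence of instances of norm at most 1, fixed in advance, that some matrix $U$ separates with margin 1. The matrix may be dense. Suppose we are given bounds $M,B,Q\ge1$ on, respectively, the sum of its squared row norms, their maximum, and their sum over all feature occurrences in the sequence. With high probability, our algorithm makes $\tilde O(M)$ mistakes, uses $\tilde O(M)$ memory, keeps every out-degree at $\tilde O(B)$, and runs in total time $\tilde O(\text{input size}+Q)$. The hidden factors are polylogarithmic in the numbers of features, categories and rounds. Edges have signed weights and may cap the feature value that they read; without caps the result is false. We extend the guarantee to noisy and drifting data. We also give problems on which the bounds on mistakes, memory, out-degree and edges touched are all tight up to the hidden factors.

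## 1. Introduction

A learner facing a very large set of categories cannot afford to score all of them on each instance, or to store a weight for each feature–category pair. Madani and Connor [MC07] proposed to learn an *index* instead: a sparse bipartite graph from features to categories, kept sparse throughout training. In their experiments, the feature-focus (FF) algorithm was competitive in accuracy with support vector machines while touching around ten edges per active feature.

They argued that FF converges when categories are disjunctions or slightly noisy disjunctions, and they asked for guarantees for algorithms of this type under weaker conditions [MC07, Section 3.3.4]. The natural benchmark is the multiclass perceptron, which needs only a margin [Nov62, CS03]. But a perceptron update connects every active feature to two categories, and it is unclear which of these connections can safely be dropped [MC07, Section 3.3.3]. This leaves a basic question. Does index learning depend on special structure in the data, or does it work whenever the perceptron does?

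We show that a margin is enough. Let $U$ separate the data with margin 1, and let $U_f$ be the row of weights leaving feature $f$. The cost of learning an index is governed by the numbers $\|U_f\|_2^2$, which act as out-degrees however many entries of $U$ are nonzero. Write $M=\sum_f\|U_f\|_2^2$ and $B=\max(1,\max_f\|U_f\|_2^2)$. For $K$ categories and normalized instances with $k$ active features, the guarantees compare as follows.

| Method | Mistakes | Memory | Time per instance |
|---|---|---|---|
| Perceptron stored in inverted lists | $2M$ | $O(kM)$ | $O(k\min(K,M))$ |
| Perceptron after random projection | $O(M)$ | $\tilde O(M)$ | scores all $K$ categories |
| This paper | $\tilde O(M)$ | $\tilde O(M)$ | $\tilde O(kB)$ |

When $B$ is constant, the time per instance is nearly the time needed to read it. As another example, suppose $K$ dense unit-length prototypes separate the data with margin $\gamma$. Then $M=K/\gamma^2$, so the index has $\tilde O(1/\gamma^2)$ edges per category on average.

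The difficulty is that a dense separator may have no weight worth keeping on its own. Many small weights must be represented by a random sample of them. The sample must be drawn without storing the weights, and it then influences all later updates. We resolve this by partitioning the feature–category pairs into cells, each with a small sample of its own. A cell is split when the updates that it has received add up to a vector of large norm. We prove that many splits would force the sampled weights to grow faster than mistake-driven updates allow. Hence there are few cells, and this one fact yields all of our bounds.

The result concerns a new randomized algorithm, not FF itself. The sequence may be in any order, but it must not depend on the learner's coin flips. Our edges may be negative, and may saturate as the feature value grows. The constants are large, and we report no experiments.

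Section 2 defines the problem and states the results. Section 3 gives the algorithm, starting from a single cell, and Section 4 analyzes it. Section 5 discusses related work and Section 6 concludes. The appendices contain the lower bounds.

## 2. The Index Learning Problem under a Margin

There are $F$ features and $K\ge2$ categories. A sequence $(x_1,y_1),\dots,(x_T,y_T)$ is fixed in advance, with $x_t\in\mathbb R^F$, $\|x_t\|\le1$ and $y_t\in\{1,\dots,K\}$. All norms are Euclidean. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and is told $y_t$. We write $f\in x$, and call $f$ *active*, when $x_f\ne0$. The number of active features is $|x|$, and the input size is $Z=\sum_t(1+|x_t|)$.

Fix a failure probability $\delta\in(0,1/2)$ and put
$$L=\lceil\log_2(1024\,FKT/\delta)\rceil .$$
The notation $\tilde O$ hides powers of $L$. Feature values are fixed-point numbers of $O(L)$ bits. Arithmetic on $O(L)$-bit words, including the field arithmetic used for hashing, has unit cost. Memory bounds exclude $O(|x_t|)$ words of scratch space for the current instance.

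### 2.1. Indices and Their Use

Let $[z]_\tau=\max(-\tau,\min(\tau,z))$. An *index* is a collection of edges $(f,c,w,\tau)$, each joining a feature $f$ to a category $c$, with a real *weight* $w$ and a *cap* $\tau\in(0,1]$. Parallel edges are allowed and are counted separately. The *out-degree* of a feature is its number of edges. The score of category $c$ is
$$s_c(x)=\sum_{\text{edges }(f,c,w,\tau)} w\,[x_f]_\tau .$$
The prediction is the category of highest score, with ties going to the smallest category number.

An index whose caps all equal 1 is an ordinary linear index. If all nonzero feature values in the data have the same magnitude, as with Boolean instances of a fixed length, the caps can be absorbed into the weights. In general they are necessary (Proposition B.1).

To predict, we traverse the edges of the active features. Every category that is not reached has score 0, so only the smallest-numbered such category needs to be considered. Negative weights therefore do not force a scan of all categories.

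### 2.2. Performance Criteria

We compare against arbitrary matrices $U\in\mathbb R^{F\times K}$, with rows $U_f$ and columns $U^c$. The hinge loss of $U$ is
$$H(U)=\sum_t\max\Bigl(0,\;1-\min_{c\ne y_t}\langle U^{y_t}-U^c,x_t\rangle\Bigr).$$
We call $U$ a *separator* if $H(U)=0$. Define
$$M(U)=\sum_f\|U_f\|^2,\qquad B(U)=\max_f\|U_f\|^2,\qquad Q(U)=\sum_t\sum_{f\in x_t}\|U_f\|^2 .$$
For a matrix of zeros and ones, these are the efficiency measures of [MC07]: the number of edges, the largest out-degree, and the number of edges touched during retrieval.

### 2.3. Main Results

**Theorem 2.1.** *There is a randomized online algorithm that predicts with an index and has the following property. Suppose it is given $M,B,Q\ge1$, and the sequence has a separator $U$ with $M(U)\le M$, $B(U)\le B$ and $Q(U)\le Q$. Then with probability at least $1-\delta$:*

1. *it makes $O(L^2M)$ mistakes;*
2. *it uses $\tilde O(M)$ memory at all times;*
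3. *every out-degree is $\tilde O(B)$ at all times, and round $t$ takes time $\tilde O(B(1+|x_t|))$;*
4. *its total running time is $\tilde O(Z+Q)$.*

*Items 1 and 2 can be achieved without being given $M$, $B$ or $Q$.*

Item 4 is useful when the rows are uneven, since a rare feature with a large row contributes little to $Q$. The next theorem removes separability and lets the comparator change over time.

**Theorem 2.2.** *Given $M,B\ge1$ and $\varepsilon\in(0,1]$, a restarted version of the algorithm has the following properties on any fixed sequence, with probability at least $1-\delta$. It uses $\tilde O(M/\varepsilon^2)$ memory, keeps out-degrees at $\tilde O(B/\varepsilon^2)$, and takes time $\tilde O(B(1+|x_t|)/\varepsilon^2)$ in round $t$. For every partition of the rounds into $r$ intervals, and all matrices $U^{(1)},\dots,U^{(r)}$ with $M(U^{(j)})\le M$ and $B(U^{(j)})\le B$, it makes at most*
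$$(1+\varepsilon)\sum_{j=1}^r H_j(U^{(j)})+O(rL^2M/\varepsilon^2)$$
*mistakes, where $H_j$ is the hinge loss on the $j$th interval.*

In the worst case, Theorem 2.1 is tight up to powers of $L$.

**Theorem 2.3.** *For all integers $b\ge2$ and $r\ge1$ there is a list of $J=rb^2$ instances with a random labeling such that the following holds. Every outcome of the labeling has a separator $U$ with $M(U)=M:=8J$, $B(U)=B:=4b$ and, over one pass, $Q(U)=Q:=8bJ$. Moreover:*

1. *Every learner makes at least $M/16$ expected mistakes in the first pass.*
2. *A learner with at most $M/16$ bits of memory makes at least $J/10$ expected mistakes in every pass.*
3. *Every index that is correct on three quarters of the list has at least $M/16$ edges, has an out-degree of at least $B/16$, and touches at least $Q/16$ edges in a pass.*

Theorems 2.1 and 2.2 are proved in Section 4. The proof of Theorem 2.3 is elementary and appears in Appendix A.

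## 3. The Split-Focus Algorithm

We name each pair $i=(f,c)$ by a string of $D=\lceil\log_2F\rceil+\lceil\log_2K\rceil$ bits, with the feature bits first. Note that $D+1\le L$. Matrices are viewed as vectors indexed by these strings, with zeros at unused strings. A mistake in round $t$ produces the perceptron update
$$g_t=x_t\otimes(e_{y_t}-e_{\hat y_t}),\qquad \|g_t\|^2\le2 .$$
We use the following parameters:
$$h=\text{the least power of 4 that is at least }2^{23}L,\qquad \eta=h^{-1/2},\qquad R=4L .$$

### 3.1. Two Sketches

We need two standard randomized linear sketches for vectors of dimension at most $2^L$. Each takes $O(L)$ time per coordinate update or query. The stated sizes include the random seeds.

**Norm sketch** [AMS99]. It uses $O(L)$ words. For any fixed vector $\theta$, with probability at least $1-2^{-3L}$, it returns a number between $\|\theta\|/2$ and $2\|\theta\|$.

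**CountSketch** [CCF04]. It uses $O(hL)$ words. For any fixed vector $z$ with $\sum_i\min(1,z_i^2)\le h$, with probability at least $1-2^{-L}$, it estimates every coordinate of $z$ to within 1.

To obtain this form of the second guarantee, use $O(L)$ hash tables of $16h$ buckets. In one table, a given coordinate collides with an entry of magnitude above 1 with probability at most $1/16$. The other entries contribute noise of variance at most $1/16$. So each table errs by more than 1 with probability at most $1/8$, and we take the median.

### 3.2. The Case of a Single Cell

A *selector* receives a stream of update vectors and chooses a few of their coordinates to serve as edges. It assigns to each pair $i$ a random *multiplier* $a_i\in\{1,2,4,\dots,2^D\}$, with
$$\Pr[a_i\ge2^j]=4^{-j}\qquad(0\le j\le D).$$
The multipliers are $L$-wise independent. They can be read off the leading zeros of an $L$-wise independent hash into $2D$ bits, which takes $O(L)$ words. We have
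$$\mathbb E\,a_i^2\le L,\qquad \Pr[a_i\ge s]\le\frac1{s^2}\ \ (s>0),\qquad \Pr[a_i\ge s]\ge\frac1{4s^2}\ \ (1\le s\le2^D).\tag{1}$$

Let $\theta$ be the sum of the updates received so far, and let $z_i=a_i\theta_i$. The selector stores a CountSketch of $z$, whose seed is independent of the multipliers. It also stores a list of at most $h$ pairs, each with a value $\beta_i$, and a number called its *cost*. Initially the list is empty and the cost is 0. Figure 1 gives the update.

```
Algorithm SelectorUpdate(g)
 1. For each listed pair i:
      Δ_i ← [a_i g_i]_η ;  β_i ← β_i + Δ_i ;  cost ← cost + Δ_i²
 2. If cost > 1: empty the list and halt permanently.
 3. Add the vector (a_i g_i) to the CountSketch.
 4. Among the listed pairs and the pairs with g_i ≠ 0, keep the h
    with the largest absolute estimates (all, if there are fewer),
    breaking ties by name. A pair entering the list gets β_i = 0.
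```
*Figure 1: The update of one selector.*

One update adds at most $h\eta^2=1$ to the cost. Hence **the cost of a selector never exceeds 2**, whatever its input.

Call a sequence $g^1,\dots,g^m$, with $m\le T$ and partial sums $\theta^s$, *gradual* if
$$\max_s\|\theta^s\|\le1026,\qquad\|\theta^m\|\ge256,\qquad\sum_s\|g^s\|^2\le\frac1{128h}.\tag{2}$$
Such a sequence travels far in small steps. We say that a selector *succeeds* on a sequence if it ends with a listed pair that has $|\beta_i|\ge10$.

**Lemma 3.1.** *On any fixed gradual sequence, a selector succeeds with probability at least $15/16$.*

*Proof.* Put $z^s_i=a_i\theta^s_i$. We exclude five events.

(a) *Some $a_i|g^s_i|$ exceeds $\eta$.* By (1) and (2), this has probability at most $\sum_i\max_s(g_i^s)^2/\eta^2\le1/128$.

(b) *The sum $\sum_{s,i}(a_ig_i^s)^2$ exceeds 1.* By Markov's inequality, this has probability at most $L/(128h)\le1/128$.

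(c) *For some $s$, $\sum_i\min(1,(z_i^s)^2)>h$.* Fix $s$ and call the summands $X_i$. They lie in $[0,1]$, and their sum has mean $\mu\le1026^2L\le2^{21}L$. As in [SSS95], let $Y$ be the sum of $X_{i_1}\cdots X_{i_L}$ over ordered tuples of distinct indices. By $L$-wise independence, $\mathbb EY\le\mu^L$. If $\sum_iX_i>h$, then $Y\ge(h-L)^L$. Since $h-L\ge2\mu$, this has probability at most $2^{-L}$. The union over $s$ has probability at most $T2^{-L}\le1/1024$.

(d) *Event (c) does not occur, but the sketch of some $z^s$ misestimates a coordinate by more than 1.* Conditioning on the multipliers shows that this has probability at most $T2^{-L}\le1/1024$.

(e) *Every $|z_i^m|$ is below 16.* This is impossible if some $|\theta_i^m|\ge16$, so assume otherwise. The coordinates with $|\theta_i^m|<16\cdot2^{-D}$ contribute at most 256 to $\|\theta^m\|^2$. For every other coordinate, (1) gives $\Pr[|z_i^m|\ge16]\ge(\theta_i^m)^2/1024$. The expected number of coordinates with $|z_i^m|\ge16$ is therefore at least $(256^2-256)/1024>63$. By pairwise independence and Chebyshev's inequality, (e) has probability at most $1/63$.

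These probabilities sum to less than $1/16$. Suppose that none of the events occurs. By (b), the selector does not halt. By (a), no increment is capped, so $\beta_i$ and $z_i$ change by the same amounts while $i$ is listed.

We claim that after every step, each pair with $|z_i|>4$ is listed. Such a pair is a candidate in line 4: either it has just changed, or it was already listed, by induction. Its estimate exceeds 3 in magnitude. If it were rejected, $h$ other pairs would have estimates above 3 in magnitude, and hence true magnitudes above 2. Together with $i$, these pairs would make (c) occur. This proves the claim.

By (e), some pair has $|z_i^m|\ge16$, and it is listed at the end. Let $s$ be the last step at which it entered the list. It was unlisted before that step, so $|z_i^{s-1}|\le4$ and $|z_i^s|\le4+\eta\le5$. Its final value is $\beta_i=z_i^m-z_i^s$, which has magnitude at least 11. □

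### 3.3. Splitting Cells and Flushing Features

Consider the complete binary tree on the $D$-bit names. Each node stands for the set of pairs below it. The pairs of one feature form a node, called the *row* of that feature.

The algorithm maintains a partition of all pairs into nodes. Each part, together with its stored data, is a *cell*. Initially the root is the only cell. Every new cell starts empty, with fresh random seeds. There are two kinds of cells.

- A *leaf cell* contains a single pair. It holds one edge of cap 1, whose weight is the sum of the updates to that pair since the cell was created.
- An *internal cell* holds a norm sketch of the sum of the updates that it has received, and $R$ independent selectors.

Each pair $i=(f,c)$ on the list of a selector contributes
$$\frac1R\,\beta_i\,[a_ix_f]_\eta\tag{3}$$
to the score of $c$. This is an edge of weight $a_i\beta_i/R$ and cap $\eta/a_i$. The index consists of these edges and the edges of the leaf cells.

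A feature is *divided* if its row consists of two or more cells. When it becomes divided, it gets a visit counter set to 0. To *flush* a divided feature is to delete this counter and all the cells in its row, and to create one new cell for the whole row. The algorithm, shown in Figure 2, has two parameters $d,P\in\{1,2,\dots,\infty\}$.

```
Algorithm SplitFocus(d, P), round t
 1. Predict with the index and receive y_t.
 2. On a mistake, for each current cell on which g_t is nonzero:
    2.1 If it is a leaf, add its entry of g_t to its weight.
    2.2 Otherwise, give the restriction of g_t to its R selectors
        and to its norm sketch. If the estimated norm is at least
        512, split the cell: delete it, with all of its edges, and
        create cells for its two children. (The new cells do not
        receive g_t.)
 3. For each active feature that is now divided:
    3.1 Add 1 to its visit counter.
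    3.2 Flush it if its row has more than d cells,
        or if its counter has reached P.
```
*Figure 2: The split-focus algorithm.*

## 4. Convergence and Efficiency

We use the following notation at the end of an arbitrary round. Let $n$ be the number of mistakes so far, $A$ the number of splits, and $N$ the number of cells ever created. Each flush can be charged to the split that divided its feature, so
$$N\le1+3A.\tag{4}$$
For a cell $v$, current or deleted, let $\theta_v$ be the sum of the restricted updates that it has received. The current cells always partition the pairs, so
$$\sum_{\text{mistakes }t}g_t=\sum_v\theta_v.\tag{5}$$

### 4.1. Feedback between Sketches and Updates

The updates depend on earlier predictions, and hence on the random seeds. The guarantees of Section 3 concern fixed inputs, so they do not apply directly.

The *identifier* of a cell is its node together with its creation time in $\{0,\dots,T\}$. Distinct cells of a run have distinct identifiers. There are at most $8FK(T+1)\le2^L$ possible identifiers. For the analysis, we draw independent seeds for all of them in advance.

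**Lemma 4.1.** *With probability at least $1-\delta/2$, every internal cell satisfies $\|\theta_v\|\le1026$ at all times, and every cell that is split satisfies $\|\theta_v\|\ge256$ when it is split.*

*Proof.* Fix an identifier, and fix all randomness except the seed of its norm sketch. Consider a modified run in which the cell with this identifier is never split. It may still be deleted by a flush. The norm sketch affects nothing but the decision to split, so the modified run does not depend on its seed. It presents at most $T$ fixed vectors to the sketch. All of them are estimated within a factor of 2, except with probability $T2^{-3L}$.

The real run agrees with the modified run up to and including the query that splits this cell, if there is one. Thus every real query to this sketch is one of these fixed vectors. By a union bound over identifiers, all norm estimates in the real run are accurate, except with probability $2^LT2^{-3L}\le\delta/2$.

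An accurate estimate of at least 512 implies a norm of at least 256. An accurate estimate below 512 implies a norm below 1024, and one further update adds at most $\sqrt2$. □

Selectors influence the run continually, so they need a different argument. We allow some of them to fail, and show that no possible run contains many failures.

**Lemma 4.2.** *With probability at least $1-\delta/2$, the following holds at the end of every round. If $m$ of the cells split so far received gradual sequences, then at least $R(m-n)/2$ of the selectors of these cells succeeded.*

*Proof.* A *record* of type $(n,m)$ consists of:

- $n$ pairs $(t,c)$, with distinct times $t$ and with $c\ne y_t$;
- $m$ distinct identifiers of internal cells, each with an end time in $\{1,\dots,T\}$.

A record determines a sequence of vectors for each of its identifiers. Take the vectors $x_t\otimes(e_{y_t}-e_c)$ for the recorded times after the creation time and up to the end time, restrict them to the node, and omit zero vectors. Call the record *admissible* if all $m$ sequences are gradual. Since the data are fixed, these definitions do not involve the seeds.

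Fix an admissible record, and give each of its sequences to the $R$ selectors of the corresponding identifier. These are $mR$ independent trials. By Lemma 3.1, the probability that at least $R(n+m)/2$ of them fail is at most
$$2^{mR}\,16^{-R(n+m)/2}\le2^{-R(n+m)}=2^{-4L(n+m)}.$$
There are at most $(TK)^n(2^LT)^m\le2^{2L(n+m)}$ records of type $(n,m)$. The probability that any nonempty admissible record has this many failures is therefore at most
$$\sum_{j\ge1}(j+1)2^{-2Lj}\le2^{-L}\le\delta/2 .$$

At the end of any round, the actual mistakes and the split cells that received gradual sequences form an admissible record. The sequences of this record are exactly the inputs of those cells. The behavior of a selector depends only on its input and its own seeds. So at least $mR-R(n+m)/2=R(m-n)/2$ of these selectors succeeded. □

### 4.2. Bounding the Number of Cells

Define the potential
$$\Phi=\sum_{\text{leaf cells}}w^2+\frac1R\sum_{\text{list entries}}\beta^2 .$$
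The sums include everything ever created. A deleted leaf or list entry keeps its last value, and a pair that re-enters a list counts as a new entry.

**Lemma 4.3.** *In every run, $\Phi\le2n+2N$.*

*Proof.* Creations and deletions do not change $\Phi$. On a mistake in round $t$, it changes by
$$2\Bigl(\sum_{\text{leaves}}w_i\,g_{t,i}+\frac1R\sum_{\text{entries}}\beta_i\Delta_i\Bigr)+\sum_{\text{leaves}}g_{t,i}^2+\frac1R\sum_{\text{entries}}\Delta_i^2,$$
where the sums and the values are those at prediction time. Capping is an odd function, so by (3) the expression in parentheses equals $s_{y_t}(x_t)-s_{\hat y_t}(x_t)$. This is at most 0, because $\hat y_t$ had the highest score.

Over the run, the second term sums to at most $2n$. The third sums to $1/R$ times the total cost of all selectors. There are at most $RN$ selectors, each of cost at most 2. □

The next lemma is the heart of the analysis. A successful selector puts at least $100/R$ into $\Phi$, while its cost accounts for at most $2/R$.

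**Lemma 4.4.** *With probability at least $1-\delta$, at the end of every round,*
$$A=O(Ln)\qquad\text{and}\qquad\sum_v\|\theta_v\|^2=O(Ln).$$

*Proof.* Assume the conclusions of Lemmas 4.1 and 4.2. Both quantities vanish when $n=0$, so let $n\ge1$.

The input of every split cell meets the first two conditions in (2). The squared norms of all restricted updates, over all cells, sum to at most $2n$. Hence at most $256hn$ cells violate the third condition, and $m\ge A-256hn$ split cells received gradual sequences. Lemma 4.2, Lemma 4.3 and (4) give
$$50(m-n)\le\Phi\le2n+2N\le4n+6A .$$
Therefore $44A\le(12800h+54)n$, so $A\le300hn=O(Ln)$. By (4), also $N=O(Ln)$.

Internal cells contribute at most $1026^2N$ to $\sum_v\|\theta_v\|^2$. For a leaf cell, $\theta_v$ is its weight, so the leaves contribute at most $\Phi\le2n+2N$. □

### 4.3. Mistakes, Space and Time

**Theorem 4.5.** *There is an absolute constant $C$ such that, for any fixed sequence and any $d$ and $P$, the following hold with probability at least $1-\delta$. On every prefix of the sequence, with $n$, $H$, $Q$ and $Z$ computed on that prefix:*

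1. *Every matrix $U$ satisfies*
$$n\le H(U)+CL\sqrt{n\Bigl(M(U)+\frac{Q(U)}P+\frac{L\,B(U)\,n}d\Bigr)}.\tag{6}$$
2. *The memory used is $O(L^4(n+1))$ words.*
3. *Out-degrees are $O(L^2d)$, and round $t$ takes time $O(L^3d(1+|x_t|))$.*
4. *The total time is $O(L^3Z+L^4Pn)$.*

*Proof.* Assume the conclusion of Lemma 4.4.

*Mistakes.* On a mistake, $\langle U,g_t\rangle$ is at least 1 minus the hinge loss of $U$ in that round. Let $U|_v$ be the restriction of $U$ to the node of $v$. By (5) and the Cauchy–Schwarz inequality,
$$n-H(U)\le\sum_v\langle U|_v,\theta_v\rangle\le\Bigl(\sum_v\|U|_v\|^2\Bigr)^{1/2}\Bigl(\sum_v\|\theta_v\|^2\Bigr)^{1/2}.\tag{7}$$
Let $\rho_f$ be the number of flushes of $f$. Between flushes of $f$, the successive cells containing a pair $(f,c)$ have increasing depths. So the pair lies in at most $(D+1)(1+\rho_f)$ cells, and
$$\sum_v\|U|_v\|^2\le L\sum_f(1+\rho_f)\|U_f\|^2 .$$
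A flush caused by the visit counter uses up $P$ occurrences of its feature. These flushes contribute at most $Q(U)/P$ to $\sum_f\rho_f\|U_f\|^2$. Any other flush deletes more than $d$ cells, so it uses up at least $d$ splits within its row. There are at most $A/d$ such flushes, and they contribute at most $B(U)A/d$. Substituting these bounds and Lemma 4.4 into (7) gives (6).

*Memory.* A cell takes $O(RhL)=O(L^3)$ words, and there are $O(1+Ln)$ cells. The tree above the cells and the visit counters take $O(1)$ words per cell. The score accumulators take $O(1)$ words per edge.

*Out-degree.* Let $j_{t,f}$ be the number of cells that meet the row of $f$ at the start of round $t$. This number can grow only in rounds where $f$ is active, and by at most 2 in a round. Line 3.2 therefore ensures that $j_{t,f}\le d$. Each cell holds at most $Rh=O(L^2)$ edges.

*Time.* To predict, we descend the tree for each active feature and scan the cells that meet its row. Scores are accumulated in a balanced search tree, at $O(L)$ time per edge.

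An update changes at most $2|x_t|$ pairs. A selector that receives an update spends $O(hL)$ time on its list and $O(L)$ time on each changed pair. At most $O(|x_t|)$ cells are created, at $O(L^3)$ time each. A flush of $f$ deletes at most $j_{t,f}+2$ cells. So round $t$ takes time
$$O\Bigl(L^3\Bigl(1+\sum_{f\in x_t}j_{t,f}\Bigr)\Bigr),$$
which completes item 3.

An undivided feature has $j_{t,f}=1$. Now consider a maximal period during which $f$ is divided. The feature is looked up at most $P$ times in this period. Each time, $j_{t,f}-1$ is at most the number of splits in its row during the period, counting the split that began it. Different periods involve different splits, so
$$\sum_t\sum_{f\in x_t}(j_{t,f}-1)\le PA=O(PLn).$$
This proves item 4. □

**Proof of Theorem 2.1.** Take $P=\lceil Q/M\rceil$ and $d=\lceil2C^2L^3B\rceil$. For the separator $U$, squaring (6) gives
$$n\le C^2L^2\Bigl(2M+\frac{LBn}d\Bigr)\le2C^2L^2M+\frac n2 .$$
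Hence $n\le4C^2L^2M$. Items 2 and 3 now follow from Theorem 4.5. For item 4, use $n\le Z$ to obtain $Pn\le n+nQ/M=O(Z+L^2Q)$. If no bounds are given, take $d=P=\infty$. Then (6) yields $n\le C^2L^2M(U)$ for every separator $U$, and the memory bound follows. □

### 4.4. Noise and Drift

**Proof of Theorem 2.2.** Divide the run into phases. Each phase starts the algorithm afresh, with new seeds and failure probability $\delta/T$, and ends after $n_0$ mistakes. The smaller failure probability replaces $L$ by some $L'\le2L$. Take
$$P=\infty,\qquad d=\lceil8C^2L'^3B/\varepsilon^2\rceil,\qquad n_0=\lceil8C^2L'^2M/\varepsilon^2\rceil .$$
Conditioned on the earlier phases, a phase runs on a fixed suffix of the data. Theorem 4.5 covers all prefixes of that suffix. There are at most $T$ phases, so it applies to all of them with probability at least $1-\delta$. This gives the bounds on memory, out-degree and time.

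Consider a completed phase that lies within the $j$th interval, and let $H'$ be the hinge loss of $U^{(j)}$ during the phase. By (6),
$$n_0\le H'+n_0\sqrt{\varepsilon^2/8+\varepsilon^2/8}=H'+\varepsilon n_0/2 .$$
Thus $n_0\le(1+\varepsilon)H'$. At most $r-1$ phases cross a boundary between intervals, and at most one phase is incomplete. Each of these has at most $n_0$ mistakes. Summing over phases proves the theorem. □

### 4.5. Finite Samples

**Corollary 4.6.** *Let a sample $S$ have a separator with $M(U)\le M$ and $B(U)\le B$, where $M,B\ge1$. Then some index with $\tilde O(M)$ edges and out-degree $\tilde O(B)$ classifies all of $S$ correctly. Given $M$ and $B$, the algorithm finds one with probability at least $1-\delta$. Here $\tilde O$ hides powers of $\log(FK|S|M/\delta)$.*

*Proof.* Take $P=\infty$ and $d$ as in the proof of Theorem 2.1. Make $\lceil C'M\log^2(FK|S|M/\delta)\rceil$ passes over $S$. For a large enough constant $C'$, this exceeds the mistake bound $4C^2L^2M$, so some pass has no mistakes. The index does not change during that pass. □

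## 5. Related Work and Discussion

Index learning for ranking was introduced in [MC07] and developed in [MH08, MCG09]. From this work we take the model, the efficiency measures, and the idea of mistake-driven updates under a budget for each feature. The NP-hardness result of [MC07] concerns exact optimization under an exact degree bound. It is consistent with our results, which use a margin or a hinge loss and allow larger degrees.

Other methods for many categories provide different guarantees. Label trees predict in logarithmic time, with analyses based on weak learning assumptions at the nodes [CL15, DKLM17]. PD-Sparse is a batch method whose efficiency depends on the sparsity of the solution [YHR+16]. Random projection and feature hashing reduce memory [AV06, WDL+09], but they do not provide a way to find the best category without scoring all of them. MACH hashes the categories and uses $O(F\log K)$ memory, but its inference time is also at least linear in $K$ [HWMS18].

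The closest technical work uses sketches to maintain a sparse linear model. Steinhardt and Duchi [SD15] do this for regression with a sparse target under distributional assumptions. Tai, Sharan, Bailis and Valiant [TSBV18] recover the large weights of a linear classifier, and they identify the feedback between sketch and updates as the main obstacle. Their error is measured against the $\ell_1$ norm of the target, and their online guarantee requires a non-adversarial order. Truncated gradient [LLZ09] also pays for the $\ell_1$ norm of the comparator. That norm can be arbitrarily larger than the Euclidean quantities used here. We know of no earlier learner that simultaneously obtains the mistake, memory and time bounds of Theorem 2.1 from a Euclidean margin alone.

Several of our ingredients are known:

- Random rescaling followed by CountSketch is precision sampling [AKO11].
- Clarkson, Hazan and Woodruff [CHW12] use $\ell_2$ sampling and clipping in a sublinear-time perceptron that has random access to its data.
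- Splitting a region when its counter fills is a standard streaming technique [HSST06].
- Lemmas 4.1 and 4.2 adapt the sketch-switching and computation-path arguments of [BJWY20].
- Describing a run by its mistakes is the idea behind sample compression [LW86], and Lemma 4.3 is a version of Novikoff's calculation [Nov62].

The new step is Lemma 4.4, which uses the perceptron potential to bound the size of the data structure. The selectors never have to approximate the scores of a dense model. They only have to succeed in most of the cells that split. This is why independent seeds of polylogarithmic length suffice.

## 6. Conclusions

On a sequence fixed in advance, a sparse index with signed, capped edges can be learned whenever a linear classifier has a margin. The squared norm of a feature's row plays the role of its out-degree, in the bounds on both memory and retrieval time. The number of mistakes exceeds the perceptron's bound by a factor of $O(L^2)$.

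It remains open whether this factor can be made constant, and whether nonnegative edges suffice when the separator and the instances are nonnegative. A practical version would need much smaller constants, and should probably keep the edges of a cell when it splits.

## A. Lower Bounds

**Proof of Theorem 2.3.** Take $r$ disjoint blocks, each with $b$ left features and $b$ right features. For each left feature $f$ and right feature $f'$ in the same block, include the instance $(e_f+e_{f'})/2$. There are $J=rb^2\ge4$ instances. Give each instance two categories of its own, and choose its label between them by an independent fair coin.

Let $U$ put weight 2 from both features of each instance to its label. On any instance, the label scores 2 and every other category scores at most 1. So $U$ is a separator. Each of its $2rb$ rows has squared norm $4b$, which gives the stated values of $M$, $B$ and $Q$.

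*Item 1.* In the first pass, each coin is independent of everything seen before. The expected number of mistakes is at least $J/2=M/16$.

*Item 2.* Fix the learner's random bits, and let $\sigma$ be its state at the start of a pass. Its prediction on the $j$th instance is determined by $\sigma$ and the preceding coins. Convert this prediction into a guess of the $j$th coin $\xi_j$, arbitrarily if it names neither of the instance's categories. Let $p_j$ be the error probability of the guess, and let $\bar p$ be the average of the $p_j$. Write $\mathrm{Ent}$ for entropy and $\mathrm h_2$ for the binary entropy function. By the chain rule, Fano's inequality and concavity,
$$J\le\mathrm{Ent}(\sigma)+\sum_j\mathrm{Ent}(\xi_j\mid\sigma,\xi_1,\dots,\xi_{j-1})\le J/2+J\,\mathrm h_2(\bar p).$$
Since $\mathrm h_2(1/10)<1/2$, we get $\bar p>1/10$. Every wrong guess is a mistake.

*Item 3.* If two categories have no edges, both always score 0, and the one with the larger number is never predicted. The instances have distinct labels. An index that is correct on $3J/4$ of them therefore has at least $3J/4-1\ge J/2=M/16$ edges. There are $2rb$ features, so some out-degree is at least $b/4=B/16$. Each feature is active $b$ times in a pass, so a pass touches at least $bJ/2=Q/16$ edges. □

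## B. The Need for Caps and for a Fixed Sequence

In both constructions there are two categories and features $0,1,\dots,m$, where $m\ge4$ is a power of 4. Put $u=m^{-1/2}\sum_{f=1}^me_f$.

**Proposition B.1.** *There is a sample of $m+1$ instances, with a separator satisfying $M(U)=100$, on which every correct index with all caps equal to 1 has at least $\sqrt m$ edges.*

With caps, Corollary 4.6 gives a number of edges polylogarithmic in $m$.

*Proof.* Give $(u+e_0)/2$ label 1, and give $(e_f+e_0)/2$ label 2 for $f=1,\dots,m$. The columns $U^1=8u$ and $U^2=6e_0$ form a separator with $M(U)=100$.

In a correct uncapped index, let $\alpha_f$ be the total weight from $f$ to category 1 minus the total weight from $f$ to category 2. Put $\lambda=-\alpha_0$. Correctness requires
$$\alpha_f<\lambda\quad(1\le f\le m),\qquad\sum_{f=1}^m\alpha_f\ge\lambda\sqrt m .$$
If $\lambda\le0$, all of $\alpha_1,\dots,\alpha_m$ are negative. If $\lambda>0$, at least $\sqrt m$ of them are positive. In either case, at least $\sqrt m$ features have edges. □

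**Proposition B.2.** *An adversary that sees the current index can force a mistake in every round in which the index has at most $3m/4$ edges, while keeping the sequence separable with $M(U)=68$.*

*Proof.* Give $x^0=e_0/2$ label 2. For each $I\subseteq\{1,\dots,m\}$ of size $m/4$, give label 1 to
$$x^I=\frac12\Bigl(e_0+|I|^{-1/2}\sum_{f\in I}e_f\Bigr).$$
The columns $U^1=8u$ and $U^2=2e_0$ separate all of these instances, and $M(U)=68$. If the index has at most $3m/4$ edges, some such $I$ contains no feature with an edge. The index then gives the same scores to $x^0$ and $x^I$, so it errs on one of them. The adversary presents that one. □
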